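# An Input-Dynamic Local Lemma for Bounded-Degree Networks: Update Time Polylogarithmic in a Known Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a bounded-degree network holds a solution to a locally checkable problem, and an adversary changes some of the inputs. Must the time to restore a solution grow with the number $n$ of nodes? We study this question for the locally checkable labelling problems that have an $o(\log n)$-round randomised LOCAL algorithm. This is the class captured by the Lovász local lemma, and it includes sinkless orientation and $\Delta$-colouring.

We use the batch dynamic CONGEST model of Foerster, Korhonen, Paz, Rybicki and Schmid, with one addition: the nodes are given a common upper bound $\alpha$ on the size of the current batch. For every problem in the class, we give a deterministic algorithm that

- takes $\log^{O(1)}(\alpha+2)$ rounds per batch in the worst case, and hence $O(1)$ rounds when $\alpha=O(1)$, and
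- stores $\log^{O(1)} n$ bits per node.

For sinkless orientation, deterministic algorithms need $\Omega(\log\alpha)$ rounds when $\alpha\le n$. Without the bound $\alpha$, they need $\Omega(\log\log n)$ rounds even on batches of at most one change.

## 1 Introduction

A network that has already solved a problem should be able to absorb a small change to its input quickly. Foerster et al. [12] introduced the *batch dynamic* CONGEST model to study this question. The communication graph is fixed, the input is an edge labelling that changes in batches, and the nodes keep auxiliary state between batches.

They showed that a batch of $\alpha$ changes can always be handled in $O(\alpha+D)$ rounds, where $D$ is the diameter. For problems of constant locality, $O(\alpha)$ rounds suffice. They asked what happens to problems whose static complexity is subpolynomial. We address this question for all *sublogarithmic* locally checkable labelling (LCL) problems, meaning those with an $o(\log n)$-round randomised LOCAL algorithm on graphs of constant maximum degree $\Delta$.

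### 1.1 Motivation: problems that cannot be patched locally

Some local problems are easy to maintain. In a $(\Delta+1)$-colouring, for instance, a node involved in a conflict just takes a free colour. However, every LCL problem that admits constant-radius patches can be solved from scratch in $O(\log^* n)$ rounds [3]. This excludes the following problems.

**Example 1: Sinkless orientation.** The labels mark a subgraph, whose edges must be oriented so that every node of degree at least three has an outgoing edge. From scratch, this takes $\Theta(\log n)$ deterministic and $\Theta(\log\log n)$ randomised LOCAL rounds [6, 7, 18].

**Example 2: $\Delta$-colouring.** For $\Delta\ge3$, the marked subgraph must be properly coloured with $\Delta$ colours, except in components that are $(\Delta+1)$-cliques. This problem is sublogarithmic [16], and the same static lower bounds apply.

**Example 3: Changing constraints.** The labels select local constraints on variables of constant range, and the constraints always satisfy a sufficiently strong polynomial local lemma criterion. Such problems are sublogarithmic [11, 27]. Conversely, every sublogarithmic LCL problem reduces to one of them [8].

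In all three examples, we show that a stream of single changes can be handled deterministically in a constant number of rounds each.

### 1.2 Batches of known size

In the model of [12], every node takes part in every update, but the nodes do not know how many labels have changed. We give them a common upper bound $\alpha$ on this number. The bound may be a fixed property of the system, or it may vary from batch to batch.

**Model discussion.** Our algorithm uses $\alpha$ only to decide when to pause. The protocol itself is the same for all $\alpha$.

Nodes far from the changes do useful work in this protocol, and their outputs may change. We bound rounds and memory, not messages, recourse or local computation. Theorem 3 shows that an update time independent of $n$ becomes impossible if we either withhold the bound $\alpha$ or keep the distant nodes idle.

## 2 Contributions

**Table 1.** Deterministic update times. Upper bounds hold for all sublogarithmic LCL problems and use $\log^{O(1)}n$ bits per node. Lower bounds are for sinkless orientation, with $\alpha\le n$.

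| Setting | Upper bound | Lower bound |
|---|---|---|
| bounded-degree network, $\alpha$ known | $\log^{O(1)}(\alpha+2)$ | $\Omega(\log\alpha)$ |
| any network, bounded-degree input, $\alpha$ known | $O(\log^* n)\cdot\log^{O(1)}(\alpha+2)$ | $\Omega(\log\alpha)$ |
| bounded-degree network, no bound given, at most one change | $\log^{O(1)} n$ | $\Omega(\log\log n)$ |

### 2.1 Update time independent of the network size

**Theorem 1.** *Let $\Pi$ be a sublogarithmic LCL problem on graphs of constant maximum degree $\Delta$. There are a constant $C$ and a deterministic batch dynamic CONGEST algorithm for $\Pi$ on networks of maximum degree $\Delta$ with the following guarantees. Given a common upper bound $\alpha\ge1$ on the size of the current batch, the update takes $\lceil\log(\alpha+2)\rceil^{C}$ rounds. Each node stores $\log^{O(1)}n$ bits.*

The bound holds for every batch of an arbitrarily long sequence. In particular, a batch with $\alpha=1$ takes constant time even if the previous batch replaced the entire input.

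The degree bound on the network can be dropped at a small cost.

**Theorem 2.** *Let $\Pi$ be as in Theorem 1 and let the network be arbitrary. Suppose that the labels always mark a subgraph of maximum degree at most $\Delta$, on which $\Pi$ is to be solved. Given the bound $\alpha$, a solution can be updated deterministically in $O(\log^* n)\cdot\log^{O(1)}(\alpha+2)$ rounds, with $\log^{O(1)}n$ bits per node.*

### 2.2 Lower bounds

**Theorem 3.** *Consider deterministic batch dynamic algorithms for sinkless orientation on networks of maximum degree $6$, with unlimited memory and bandwidth.*

*(a) For $\alpha\le n$, the update time is $\Omega(\log\alpha)$, even if $\alpha$ is known.*

*(b) Suppose the algorithm handles batches of every size without being given a bound, and takes at most $t$ rounds when at most one label changes. Then $t=\Omega(\log\log n)$ for infinitely many $n$.*

*(c) Suppose the algorithm is promised single changes, takes $t$ rounds, and alters states only within distance $t$ of the changed edge. Then again $t=\Omega(\log\log n)$ for infinitely many $n$.*

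Thus Theorem 1 is optimal for the class, up to the exponent $C$.

### 2.3 A static consequence

**Corollary 4.** *Every sublogarithmic LCL problem on bounded-degree graphs can be solved from scratch in $\log^{O(1)}n$ rounds of deterministic CONGEST, when the nodes know $n$.*

### 2.4 Summary and open questions

With a known batch size, the whole sublogarithmic range of static complexities collapses to constant time per single change. Three questions remain.

- *The exponent.* Our constants are very large. Does $O(\log\alpha)$ suffice?
- *Unknown batch size.* Can one achieve $(\log\alpha+\log\log n)^{O(1)}$ rounds without being given $\alpha$?
- *Large degrees.* Our results do not cover inputs of unbounded degree. In particular, they do not settle the question of [12] on maximal independent sets in general graphs.

### 2.5 Technical overview

**Outdated solutions to harder problems.** We express $\Pi$ as a local lemma instance over random bits. We then *harden* the instance, by requiring that no constraint comes close to failing while the bits are revealed in a fixed order. A solution of the hardened instance remains useful after the input changes, because revealing its bits again causes trouble only near the changes. The trouble can be resolved in time polylogarithmic in the number of changes.

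**A hierarchy.** The hardened instance is again a local lemma instance, so we can iterate. This gives levels that are slower and slower to compute, but tolerate more and more changes. The levels share the communication rounds, and each repeatedly recomputes its solution from the latest solution of the level above. The top level starts from scratch.

**Regaining slack.** Each hardening uses up slack in the local lemma criterion, so a fixed instance supports only a constant number of levels. We therefore interleave hardening with *amplification*, which gains slack at the price of a larger radius.

The main difficulty is to control this radius. Revealing one bit per constraint at a time would make it grow exponentially, which the time budget cannot afford. We show that an amplified instance is *smooth*: its bits can be revealed in few steps without any constraint deteriorating too much in one step. Smoothness survives hardening and keeps the next amplification cheap.

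**Small messages.** To resolve the troubled constraints in CONGEST, we thin them out in stages. Each stage doubles the radius within which they are few enough to be listed.

## 3 Related work

### 3.1 Mending and dynamic distributed algorithms

Kutten and Peleg [20] initiated the study of repair times that depend on the number of faults, using precomputed auxiliary data. Balliu et al. [3] defined the mending radius and observed that a constant radius gives constant-time input-dynamic algorithms. Akbari et al. [1] study dynamic algorithms that act only near a change. Theorem 1 gives constant time for problems whose mending radius is unbounded.

### 3.2 The distributed local lemma

Chang and Pettie [8] reduced sublogarithmic LCL problems to the local lemma, and Lemma 5 is their argument. In LOCAL, these problems take $\log^{O(1)}n$ deterministic rounds [27]. In CONGEST, Maus and Uitto [24] gave a randomised $(\log\log n)^{O(1)}$-round algorithm. Its deterministic part relies on a bandwidth linear in the size of the remaining components. We are not aware of an earlier proof of Corollary 4.

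We borrow several static tools.

- Freezing endangered constraints goes back to Beck [5] and Molloy and Reed [25]. Its distributed use, and the cluster step in Lemma 6, are due to Fischer and Ghaffari [11]. See [14] for a recent treatment of such shattering arguments.
- Deriving new local lemma instances from partial executions appears in [9, 15].
- Ball carving is classical [22].
- Sparsifying at gradually increasing radii is in the spirit of Maus, Peltonen and Uitto [23].

### 3.3 Centralised dynamic algorithms

Haeupler et al. [19] show that randomised resampling needs $\tilde O(1)$ amortised steps per update against an adaptive adversary. Ghaffari and Peng [17] maintain the execution of a distributed resampling algorithm under updates. These results bound sequential work, whereas ours bounds worst-case rounds deterministically.

Rebuilding in the background is a standard data structure technique [26]. Hierarchies in which higher levels handle larger disturbances appear in the fault-tolerant cellular automata of Gács [13].

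## 4 Model and notation

### 4.1 Batch dynamic algorithms

The network $G=(V,E)$ has $n$ nodes, with unique $O(\log n)$-bit identifiers and numbered ports. In each synchronous round, each edge carries $O(\log n)$ bits. Local computation is free.

The input is a labelling $\ell\colon E\to\Sigma$. An algorithm specifies the valid auxiliary states for each labelling, and each node reads its output from its own state. When the labelling changes, each node sees the new labels of its incident edges. All nodes then communicate, and they must halt in a valid state for the new labelling. A halted node takes no further part in that update.

Unless stated otherwise, all nodes also receive the same integer $\alpha\ge1$, which is at least the number of changed labels.

### 4.2 Graph problems

An LCL problem has finite input and output alphabets. An output is valid if the constant-radius neighbourhood of every node satisfies a fixed condition.

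The problem is *sublogarithmic* if it has a randomised LOCAL algorithm of the following kind, as in [8, 24]. Given an upper bound $n$ on the number of nodes, the algorithm takes $o(\log n)$ rounds and fails with probability at most $1/n$ on every labelled graph of maximum degree $\Delta$. It uses no identifiers, and the number of random bits per node is bounded by a function of $n$.

### 4.3 Notation

Logarithms are binary, and we assume $\Delta\ge3$. Until Section 7.2, $G$ has maximum degree $\Delta$, so the ball $B(v,\rho)$ has at most $\Delta^{\rho+1}$ nodes.

For each $\rho\ge1$, fix a colouring $\chi_\rho$ with $\Delta^{\rho+1}$ colours in which distinct nodes at distance at most $\rho$ have different colours. These colourings do not depend on the input, and each node stores those of its colours that the algorithm uses.

The *$r$-view* of $v$ consists of the nodes of $B(v,r)$, their incident edges with ports and labels, and their colours $\chi_\rho$ for $\rho\le2r$. It can be gathered in $\Delta^{O(r)}$ rounds.

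### 4.4 Constraint systems

Each node holds $b$ bits, where $b$ is a constant fixed in Lemma 5.

A *system* $P$ of *radius* $r\ge1$ is a rule that maps the $r$-view of each node $v$ to a non-negative rational-valued function $\phi_v$ of the bits held in $B(v,r)$. These bits form the *scope* of $v$. An assignment $x$ of all bits *solves* $P$, for a given labelling, if $\phi_v(x)<1$ for all $v$. We always write
$$d=\Delta^{2r+1},$$
so each scope meets at most $d-1$ others.

For a partial assignment $y$, let $\phi_v(y)$ be the expectation of $\phi_v$ when the unassigned bits are uniformly random. By non-negativity, assigning one more bit at most doubles this value. The system has *strength* $F$ if $\phi_v(\emptyset)\le2^{-F}$ for all graphs, labellings, colourings and nodes.

A node is *live* under $y$ if its scope contains an unassigned bit. In particular, every node that holds an unassigned bit is live. The *live graph* $L$ joins live nodes whose distance in $G$ is at most $2r$.

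For $\rho\le2r$, the *$\rho$-schedule* divides the bits into $k=b\Delta^{\rho+1}$ ordered classes, according to the colour $\chi_\rho$ of the holder and the position of the bit. We write $x_{\le t}$ for the restriction of $x$ to the first $t$ classes.

The system is *$(\rho,\lambda)$-smooth* if $\phi_v(y')\le2^\lambda\phi_v(y)$ whenever $y'$ extends $y$ by bits from a single class. Every system is $(2r,1)$-smooth, because a scope contains at most one bit from each class of the $2r$-schedule.

**Lemma 5.** *For a suitable constant $b$, there is a system of constant radius and strength $1120\log d$ whose solutions yield solutions of $\Pi$ in $O(1)$ rounds.*

*Proof.* Run the randomised algorithm with a constant $n_0$ in place of $n$, and let $b$ be the number of bits it uses per node. Let $\phi_v$ indicate that the output is invalid at $v$. This is determined within a radius $r=o(\log n_0)$.

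For large $n_0$, the ball $B(v,r+1)$ has at most $n_0$ nodes. Applying the guarantee of the algorithm to the subgraph induced by this ball gives $\phi_v(\emptyset)\le1/n_0$. Since $\log d=o(\log n_0)$, a sufficiently large $n_0$ gives the claimed strength. Given a solution, the nodes simulate the algorithm on its bits. ∎

From now on, hidden constants depend only on $\Delta$ and on the system of Lemma 5.

## 5 Completing partial assignments

In this section, $P$ is any system of radius $r$. We describe how to obtain a safe partial assignment, and then give two ways of completing one.

### 5.1 Two basic steps

We use the symmetric local lemma [2]. It states that events of probability at most $1/(ed)$ can all be avoided if each is mutually independent of all but at most $d-1$ of the others.

**Lemma 6.** *Suppose that $\phi_v(y)\le p$ for all $v$, where $p>0$. Any set $X$ of unassigned bits can be assigned so that afterwards $\phi_v\le edp$ for all $v$.*

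*Proof.* Assign $X$ at random. By Markov's inequality, $\phi_v$ exceeds $edp$ with probability at most $1/(ed)$. This event depends only on the scope of $v$, so the local lemma applies. ∎

Such an assignment can be found by exhaustive search. It requires only the views and scopes of the nodes whose scopes meet $X$.

Now let $P$ have strength $F$ and be $(\rho,\lambda)$-smooth, where the $\rho$-schedule has $k$ classes. Let $q\ge2^{-F}$. The *replay* of a full assignment $x$ with threshold $q$ starts from $y_0=\emptyset$. In step $t=1,\dots,k$, it forms $y_t$ by copying the bits of class $t$ from $x$, but it *skips* every bit in the scope of a node with $\phi_v(y_{t-1})>q$.

A node is *frozen* once its value exceeds $q$. Its value never changes afterwards. The replay takes $k\,d^{O(1)}$ rounds.

**Lemma 7.** *The replay has the following properties.*

*(a) We have $\phi_v(y_k)\le2^\lambda q$ for all $v$, and every node that is live under $y_k$ is within distance $2r$ of a frozen node.*

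*(b) Call $u$ risky if $\phi_u(x_{\le t})>q$ for some $t$. Every node that is live under $y_k$ is within distance $2kr$ of a risky node.*

*(c) Let $x$ be uniformly random, and let $S$ be a set of nodes with pairwise distances greater than $2r$. Then all nodes of $S$ freeze with probability at most $(2^{-F}/q)^{|S|}$.*

*(d) Whether $v$ freezes is determined by its $2kr$-view and the bits of $x$ in $B(v,2kr)$.*

*Proof.* (a) Each value starts at most $q$. It grows by a factor of at most $2^\lambda$ in the step in which it first exceeds $q$. A live node has a skipped bit in its scope, and that bit also lies in the scope of a frozen node.

(b) We show by induction that a skipped bit of class $t$ is held within distance $(2t-1)r$ of a risky node. The bit lies in the scope of a node $v$ with $\phi_v(y_{t-1})>q$. If no earlier bit of this scope was skipped, then $v$ is risky. Otherwise, a skipped bit of an earlier class is held within distance $2r$ of our bit, and the induction hypothesis applies. Finally, each live node is within distance $r$ of a skipped bit.

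(c) The set of bits copied in step $t$ is determined by the earlier classes, and the values of these bits are independent of those classes. The scopes of the nodes of $S$ are disjoint, so $\prod_{u\in S}\phi_u(y_t)$ is a martingale. It starts at most $2^{-F|S|}$, and it ends above $q^{|S|}$ if all of $S$ freezes. Apply Markov's inequality.

(d) No bit is skipped in step $1$, so $\phi_v(y_1)$ is determined within radius $r$. Each further step adds $2r$ to this radius. ∎

### 5.2 Few live nodes

**Lemma 8.** *Given $N\ge1$, let $s=\lceil d^2\log(3dN)\rceil$. Suppose that $y$ has at most $N$ live nodes and that $\phi_v(y)\le2^{-4\log^2s}$ for all $v$. Then $y$ can be extended to a solution in $s^{O(1)}$ rounds, using the colourings $\chi_\rho$ with $\rho\le16rs$.*

*Proof.* Let $J=\lceil\log s\rceil$ and $p_j=(2s^3)^j\,2^{-4\log^2s}$. We run stages $j=0,\dots,J-1$ and maintain the following invariant.

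> Before stage $j$, all values $\phi_v$ are at most $p_j$, and every ball of radius $2^j$ in the live graph has at most $s$ nodes.

The invariant holds for $j=0$, because $d\le s$.

*One stage.* Let $L$ be the live graph at the start of stage $j$. Let $U_v$ be the ball of radius $3\cdot2^j$ around $v$ in $L$, so that $|U_v|\le s^3$. Put $q=s^3p_j$ and define
$$\Psi(y)=\sum_{v\in L}\ \sum_{\gamma=1}^{d}\ \prod_{\substack{u\in U_v\\ \chi_{2r}(u)=\gamma}}\Bigl(1+\frac{\phi_u(y)}{q}\Bigr).$$
Initially each product is at most $(1+s^{-3})^{s^3}<3$, so $\Psi\le3dN$.

Consider each unassigned bit once. Skip it if it lies in the scope of a node whose value exceeds $q$, and call such a node frozen. Otherwise, assign the bit so that $\Psi$ does not increase. This is possible because at most one factor of each product depends on the bit, so the two choices average to the current value of $\Psi$.

At the end of the stage, all values are at most $2q=p_{j+1}$. Every factor is at least $1$, and the factor of a frozen node exceeds $2$. Hence each $U_v$ contains at most $d\log(3dN)$ frozen nodes.

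The new live graph is a subgraph of $L$. Take a node in its ball of radius $2^{j+1}$ around $v$. This node shares a skipped bit with a frozen node, which lies in $U_v$ because $2^{j+1}+1\le3\cdot2^j$. Each frozen node accounts for at most $d$ such nodes. The ball therefore has at most $d^2\log(3dN)\le s$ nodes, and the invariant is restored.

*Implementation.* The decision about a bit held by $w$ involves only the functions of nodes within $L$-distance $6\cdot2^j+1$ of $w$. Their unassigned bits are held within $L$-distance $8\cdot2^j$ of $w$. Say that two live nodes *conflict* if their $L$-distance is at most $8\cdot2^j$. Nodes that do not conflict can act simultaneously, with the same result as acting one after the other.

The conflict graph has degree less than $s^8$, and $\chi_{16rs}$ colours it properly. Linial's reduction [21] turns a proper $m$-colouring of a graph of maximum degree $D'$ into an $O(D'^2\log m)$-colouring in one round. This gives $s^{O(1)}$ colour classes, which act in turn.

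Before the reduction and before each turn, every live node gathers its $L$-ball of radius $8\cdot2^j$, with views and current bits. This takes at most $8s$ flooding steps in $L$, with lists of at most $s^8$ entries. Sending one entry from every live node to its $L$-neighbours costs $d^{O(1)}$ rounds in $G$. The stage therefore takes $s^{O(1)}$ rounds.

*Finishing.* After the last stage, balls of radius $2^J\ge s$ have at most $s$ nodes, so every component of the live graph has at most $s$ nodes. Each component gathers itself and applies Lemma 6 to its unassigned bits. No scope contains unassigned bits of two components.

Let $\sigma=\log s$. Since $d\ge27$, we have $\sigma\ge9$ and $ed\le s$. Thus
$$\log(edp_J)\le\sigma+(3\sigma+1)(\sigma+1)-4\sigma^2<0,$$
and the final assignment is a solution. ∎

### 5.3 Locally few live nodes

The next lemma allows any total number of live nodes.

**Lemma 9.** *Let $M\ge2$ and $\kappa\ge1$ be integers, and let $h=\lfloor2M^{1/\kappa}\log M\rfloor+1$. Suppose that every ball of radius $2\kappa h$ in the live graph $L$ has at most $M$ nodes, and that $\phi_v(y)\le p<(ed)^{-\kappa}$ for all $v$. Then $y$ can be extended to a solution in $\kappa\,\Delta^{O(rh)}$ rounds, using the colouring $\chi_{4rh}$.*

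*Proof.* Let $\eta=M^{-1/\kappa}/2$, and let $Y_1$ be the set of live nodes. We form clusters in phases $j=1,\dots,\kappa$. At the start of phase $j$, exactly the nodes of $Y_j$ are *available*. While some node $v$ is available, do the following.

1. Let $A_i$ be the ball of radius $i$ around $v$ in the subgraph of $L$ induced by the available nodes.
2. Take the least $i$ with $|A_{i+1}|\le(1+\eta)|A_i|$.
3. Make $A_i$ a cluster, add $A_{i+1}\setminus A_i$ to $Y_{j+1}$, and make all of $A_{i+1}$ unavailable.

Clusters of the same phase are non-adjacent in $L$. Since $(1+\eta)^h\ge2^{\eta h}>M$, we always have $i<h$. Any two nodes of $A_{i+1}$ are therefore within $L$-distance $2h$. Consequently, for every live node $v$ and every radius $z$,
$$|Y_{j+1}\cap B_L(v,z)|\le\eta\,|Y_j\cap B_L(v,z+2h)|.$$
Iterating from $z=0$ gives $|Y_{\kappa+1}\cap\{v\}|\le\eta^\kappa M<1$. Thus every live node is in a cluster.

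Now process the phases in order. Each cluster applies Lemma 6 to the unassigned bits held by its nodes. Two holders of unassigned bits in one scope are adjacent in $L$, so each scope is affected by at most one cluster per phase. The final values are at most $(ed)^\kappa p<1$.

A carving step at $v$ involves only nodes within distance $2rh$ in $G$. Nodes with the same colour $\chi_{4rh}$ can therefore act simultaneously. Each carving or assignment step is implemented by gathering balls of radius $O(rh)$, which gives the stated time. ∎

## 6 A hierarchy of constraint systems

Let $\tau_i=2^{2^i}$, so that $\tau_{i+1}=\tau_i^2$. Level $i$ of the hierarchy will tolerate $2^{\tau_i}$ changes and take $\tau_i^{O(1)}$ rounds.

### 6.1 Hardening

**Lemma 10.** *There is a constant $c$ such that the following holds for all $i\ge1$. Let $P$ have radius $r\le2^i$ and strength $F\ge c4^i$. Then there is a system $P^+$ of radius $r$ and strength $F-c4^i$ with these properties.*

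*(a) If $P$ is $(\rho,\lambda)$-smooth, then so is $P^+$.*

*(b) Suppose that $x$ solves $P^+$ for a labelling that differs from $\ell$ on at most $2^{\tau_i}$ edges. Then a solution of $P$ for $\ell$ can be computed from $x$ in $\tau_i^{O(1)}$ rounds. If $n\le2^{\tau_i}$, the same procedure works for every $x$.*

*Proof.* Use the $2r$-schedule, which has $k=bd$ classes. Let
$$N=2^{\tau_i}\cdot\Delta^{2^{i+2}}\cdot\Delta^{2kr+1},$$
let $s$ be as in Lemma 8, and put $q=2^{-\lceil4\log^2s\rceil-1}$.

Since $r\le2^i$, the quantities $d$, $k$, $\log N$ and $s$ are all at most $\tau_i^{O(1)}$. Hence $\log(k/q)\le c4^i$ for a constant $c$. In particular, $q\ge2^{-F}$. Define
$$\phi^+_v(x)=\frac1q\sum_{t=1}^k\phi_v(x_{\le t}).$$
Its expectation is at most $(k/q)2^{-F}$, which gives the stated strength.

(a) For every partial assignment $y$, we have $\phi_v^+(y)=q^{-1}\sum_t\phi_v(y_{\le t})$. If $y'$ extends $y$ within one class of the $\rho$-schedule, then $y'_{\le t}$ extends $y_{\le t}$ within that class. So each term grows by a factor of at most $2^\lambda$.

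(b) Replay $x$ in $P$, for the labelling $\ell$, with the $2r$-schedule and threshold $q$. A node whose view has not changed satisfies $\phi_v^+(x)<1$, so it is not risky. Each changed edge affects at most $\Delta^{2^{i+2}}$ views; we use this generous bound again in Section 7.2.

By Lemma 7(b), at most $N$ nodes are live. The same is trivially true if $n\le2^{\tau_i}$. By Lemma 7(a), all values are at most $2q$. Lemma 8 now completes the assignment. ∎

### 6.2 Amplification

**Lemma 11.** *Let $P$ have radius $r$ and strength $F$, and let it be $(\rho,F/4)$-smooth for a schedule with $k$ classes. For positive integers $N$ and $\kappa$, put*
$$M=Nd^2,\qquad h=\lfloor2M^{1/\kappa}\log M\rfloor+1,\qquad R=4r\kappa h+2r.$$
*Suppose that $F\ge28\kappa\log d$ and $R\le N$. Then there is a $(4kr,N)$-smooth system $P'$ of radius $r'=R+2kr$ and strength $NF/4$. A solution of $P'$ yields a solution of $P$, for the same labelling, in $\Delta^{O(r')}$ rounds.*

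*Proof.* A *witness* is a set of $N$ nodes that have pairwise distances greater than $2r$, and that becomes connected when nodes at distance at most $10r$ are joined.

Consider the replay of $x$ with the $\rho$-schedule and threshold $q=2^{-F/2}$. Let $\phi'_v(x)$ be the number of witnesses inside $B(v,R)$ all of whose nodes freeze. By Lemma 7(d), and since $2kr\ge10r$, this defines a system of radius $r'$.

*Strength.* In a graph of maximum degree $D'$, at most $(eD')^N$ connected sets of size $N$ contain a given node. Here $eD'\le e\Delta^{10r+1}\le d^6$. Moreover, $|B(v,R)|\le\Delta^{N+1}\le d^N$. So $B(v,R)$ contains at most $d^{7N}$ witnesses, and Lemma 7(c) gives
$$\phi'_v(\emptyset)\le d^{7N}2^{-NF/2}\le2^{-NF/4}.$$

*Smoothness.* The indicator that a witness $S$ freezes depends only on the bits in the $N$ balls $B(u,2kr)$ with $u\in S$. Each ball contains at most one bit from any class of the $4kr$-schedule. Assigning bits from one class therefore multiplies the conditional expectation of the indicator by at most $2^N$. The same bound holds for the sum $\phi'_v$.

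*Conversion.* Let $x$ solve $P'$, so that $\phi'_v(x)=0$ for all $v$. After the replay, all values of $P$ are at most $2^{F/4}q=2^{-F/4}<(ed)^{-\kappa}$. To apply Lemma 9, it remains to bound the balls of the live graph.

Suppose that the ball $A$ of radius $2\kappa h$ around $v$ in the live graph has more than $M$ nodes. Among the frozen nodes within $G$-distance $2r$ of $A$, choose a maximal set $Z$ with pairwise distances greater than $2r$. Then $Z\subseteq B(v,R)$.

By Lemma 7(a) and maximality, each $u\in A$ has a representative $z(u)\in Z$ within distance $4r$. Hence $|Z|\ge|A|/d^2>N$. Neighbours in $A$ have representatives within distance $10r$ of each other, and every node of $Z$ is within distance $6r$ of a representative. Since $A$ is connected, $Z$ is connected in the required sense. It therefore contains a witness, contradicting $\phi'_v(x)=0$.

Thus Lemma 9 applies. Together with the replay, it takes $k\,d^{O(1)}+\kappa\Delta^{O(rh)}\le\Delta^{O(r')}$ rounds. ∎

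The new schedule does not depend on $N$, while the new strength grows with $N$. This is what allows us to amplify repeatedly.

We say that a system *fits* $F$ if its radius is at most $F^{1/20}$ and it is $(\rho,F/8)$-smooth for a schedule with at most $F^{1/20}$ classes. Hardening preserves this property.

**Lemma 12.** *(a) For arbitrarily large $F$, there is a system that fits $F$, has strength $F$, and whose solutions yield solutions of $\Pi$.*

*(b) Let $F$ exceed a suitable constant, and let $P$ fit $F$ and have strength $F/2$. Then, for some $F'\ge8F$, there is a system of radius at most $F^{1/3}$ that fits $F'$, has strength $F'$, and whose solutions yield solutions of $P$.*

*In both cases the conversion takes $\Delta^{O(r')}$ rounds, where $r'$ is the radius of the new system.*

*Proof.* (a) Let $F_0$ be the strength in Lemma 5. Apply Lemma 11 to that system with its $2r$-schedule and $\kappa=40$, and let $N$ grow. Then $R$ and $r'$ are $O(N^{1/40}\log N)$, while the number of classes in the new schedule is independent of $N$. The new strength is $F=NF_0/4\ge8N$. For large $N$, we have $R\le N$ and the new system fits $F$.

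(b) Put $z=F^{1/20}$, so that $r,k\le z$. Apply Lemma 11 with strength $F/2$ and with
$$N=2^{\lceil z^{5/2}\rceil},\qquad\kappa=\lceil\log M\rceil.$$
Then $\kappa$ and $h$ are $O(z^{5/2})$. It follows that $\kappa\log d=O(z^{7/2})$ and $R\le r'=O(z^6)=O(F^{3/10})$. For large $F$, the hypotheses of Lemma 11 hold and $r'\le F^{1/3}$.

The new strength is $F'=NF/8$, which is at least both $8F$ and $8N$. The new schedule has $b\Delta^{4kr+1}=2^{O(z^2)}$ classes. For large $F$, both this number and $r'$ are at most $N^{1/20}$. Hence the new system fits $F'$. ∎

### 6.3 The levels

**Lemma 13.** *There are positive integer constants $i_0$ and $a$, systems $Q_i$ for $i>i_0$, and deterministic procedures $\mathsf{Repair}_i$ for $i\ge i_0$, with the following property. Write $Q_{i_0}=\Pi$. Given a labelling $\ell$ and an assignment $x$, the procedure $\mathsf{Repair}_i$ runs for $\tau_i^a$ rounds. It outputs a solution of $Q_i$ for $\ell$ whenever*

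- *$x$ solves $Q_{i+1}$ for a labelling that differs from $\ell$ on at most $2^{\tau_i}$ edges, or*
- *$n\le2^{\tau_i}$.*

*Proof.* We construct auxiliary systems $P_i$ and non-decreasing numbers $F_i$ that satisfy three conditions.

1. The system $P_i$ fits $F_i$ and has strength $F_i-c4^i$.
2. Its radius is at most $2^i$, and $2^i\le F_i^{1/3}$.
3. A solution of $P_i$ yields a solution of $Q_i$ in $\Delta^{O(2^i)}=\tau_i^{O(1)}$ rounds.

Take $P_{i_0}$ from Lemma 12(a). Choose its strength $F=F_{i_0}$ so large that Lemma 12(b) applies, $cF^{2/3}\le F/4$, and $F^{1/20}\le F^{1/3}/2$. With $i_0=\lfloor\log F^{1/3}\rfloor$, the three conditions hold.

Given $P_i$, we have $c4^i\le cF_i^{2/3}\le F_i/4$, so Lemma 10 applies. Set $Q_{i+1}=P_i^+$. This system fits $F_i$ and has strength
$$F_i-2c4^i\ge\max\{F_i/2,\ F_i-c4^{i+1}\}.$$

If $2^{i+1}\le F_i^{1/3}$, set $P_{i+1}=Q_{i+1}$ and $F_{i+1}=F_i$. Otherwise, obtain $P_{i+1}$ and $F_{i+1}\ge8F_i$ by applying Lemma 12(b) to $Q_{i+1}$. The new radius is then at most
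$$F_i^{1/3}<2^{i+1}\le2F_i^{1/3}\le F_{i+1}^{1/3}.$$
In both cases the three conditions are preserved.

The procedure $\mathsf{Repair}_i$ solves $P_i$ by Lemma 10(b) and converts the result by condition 3. For a suitable constant $a$, this takes at most $\tau_i^a$ rounds when one of the two promises holds. We stop it after $\tau_i^a$ rounds in any case, and a node without a result outputs a default value. ∎

## 7 The batch dynamic algorithm

### 7.1 Bounded-degree networks

Let $I$ be the least $i\ge i_0$ with $2^{\tau_i}\ge n$. Then $\tau_I\le\max\{\tau_{i_0},\log^2n\}$. We use the levels $i_0,\dots,I$.

**Sharing the rounds.** Number the rounds $1,2,\dots$ consecutively over all batches, so that the clock pauses between batches. Level $i$ owns the rounds whose number is divisible by $2^{i-i_0}$ but not by $2^{i-i_0+1}$. Put
$$W_i=2^{i-i_0+1}\tau_i^a\le\tau_i^{a+1}.$$
For each integer $m\ge0$, the interval $(mW_i,(m+1)W_i]$ contains exactly $\tau_i^a$ rounds of level $i$. In this interval, level $i$ performs one *run*:

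1. At the start of the interval, each node takes a snapshot of its incident labels.
2. At the same time, it copies its output from the last completed run of level $i+1$. It uses zeros if $i=I$ or if there is no such run.
3. The nodes execute $\mathsf{Repair}_i$ on the snapshot and the copied bits.

A run may span many batches. The output of the algorithm is the output of the last completed run of level $i_0$.

**Handling a batch.** Choose an integer $C\ge4a+6$ so large that $2^C\ge2W_{i_0}$ and
$$(2a+3)\log\tau+\sqrt\tau\le\tau+C\qquad\text{for all }\tau\ge4.\tag{1}$$
When a batch with bound $\alpha$ arrives, the nodes advance the protocol by $T(\alpha)=\lceil\log(\alpha+2)\rceil^C$ rounds and halt. Note that $T(\alpha)\ge2^C$.

The initial state is obtained by running the protocol for $4W_I$ rounds on the initial labelling. The valid states are those reachable from an initial state by complete batches.

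*Proof of Theorem 1.* The update time is $T(\alpha)$ by construction.

For correctness, let $t$ be the last round of a batch or of the initialisation. Consider the run of level $i_0$ that supplies the output at time $t$. Then consider the run of level $i_0+1$ whose output it copied, and so on up to level $I$. Let the run of level $i$ in this chain occupy the interval $(t_i,t_i+W_i]$, and let $\ell_i$ be its snapshot.

We have $t-t_{i_0}<2W_{i_0}$ and $t_i-t_{i+1}<2W_{i+1}$. Since $W_{i+1}\ge2W_i$, it follows that
$$t-t_i<4W_i.$$
As $t\ge4W_I$, all runs in the chain exist. Since every batch lasts at least $2W_{i_0}$ rounds, $\ell_{i_0}$ is the current labelling.

We claim that $\ell_i$ and $\ell_{i+1}$ differ on at most $2^{\tau_i}$ edges. Consider a batch that arrived between the two snapshots. All its rounds lie in $(t_{i+1},t]$, because no batch is in progress after round $t$. This interval has length less than
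$$4W_{i+1}\le w:=\tau_i^{2a+3}.$$
So there are at most $w2^{-C}$ such batches. The bound $\alpha$ of each satisfies $T(\alpha)\le w$, and hence $\log\alpha\le w^{1/C}\le\sqrt{\tau_i}$. By (1), the total number of changes is at most
$$w\,2^{-C}\,2^{\sqrt{\tau_i}}\le2^{\tau_i},$$
which proves the claim.

The run of level $I$ solves $Q_I$ for $\ell_I$, since $n\le2^{\tau_I}$. By the claim, Lemma 13 and downward induction, the run of level $i$ in the chain solves $Q_i$ for $\ell_i$. For $i=i_0$, this says that the output solves $\Pi$ for the current labelling. Runs outside the chain may fail, but they have no influence on this output.

Finally, consider the memory. A node stores the clock modulo $W_I$ and its colours $\chi_\rho$ for $\rho\le\tau_I^{O(1)}$. For each level it stores the last output, together with the input and the received messages of the current run. This amounts to $\log^{O(1)}n$ bits. ∎

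### 7.2 Arbitrary networks

*Proof of Theorem 2.* Each run now works in the subgraph $H$ marked in its snapshot. The edges of $H$ remain available for communication throughout the run, since $G$ is fixed. Balls, views and colourings refer to $H$, and each node orders its marked edges by their port numbers in $G$. Only the treatment of the colourings has to change.

The procedure $\mathsf{Repair}_i$ uses a colouring $\chi_\rho$ with $\rho>2^{i+1}$ in just one place, namely to start Linial's reduction in Lemma 8. There we start from the identifiers instead, and repeat the reduction $O(\log^*n)$ times.

The colourings with $\rho\le2^{i+1}$ are passed down the hierarchy. Level $I$ computes them from scratch, and every run outputs its snapshot and colourings together with its solution. A run of level $i<I$ begins by updating each inherited colouring $\chi_\rho$ with $\rho\le2^{i+1}$ as follows.

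1. Erase the colours of all nodes within $H$-distance $\rho$ of an endpoint of an edge on which the two snapshots differ. The remaining colours have no conflicts, because a path of length at most $\rho$ from a remaining node uses no changed edge.
2. Compute a $\Delta^{O(\rho)}$-colouring of $H^\rho$ from the identifiers by Linial's reduction. Go through its classes and recolour the erased nodes greedily.

This takes $\tau_i^{O(1)}\log^*n$ rounds. Level $I$ uses the same method with all colours erased.

For $r\le2^i$, the $r$-view of a node is unchanged unless the node is within $H$-distance $3\cdot2^i$ of an endpoint of a changed edge. Each changed edge therefore affects at most $2\Delta^{3\cdot2^i+1}\le\Delta^{2^{i+2}}$ views. This is the bound used in Lemma 10, so its proof still applies.

Consequently, Lemma 13 holds with running time $\Lambda\tau_i^a$, for a larger constant $a$ and a power of two $\Lambda=O(\log^*n)$. Multiply all $W_i$ and $T(\alpha)$ by $\Lambda$. The factor cancels in the proof of Theorem 1, which is otherwise unchanged. ∎

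*Proof of Corollary 4.* Execute the procedures from the proof of Theorem 2 once each, from level $I$ down to level $i_0$, on the fixed input. They need no precomputed colourings. The total time is $\tau_I^{O(1)}\log^*n=\log^{O(1)}n$. ∎

## 8 Lower bounds

We use the following result of Balliu et al. [4, Lemmas 3 and 4 and Theorem 5]. Let $G_0$ be a $5$-regular bipartite graph of girth $g$. Every deterministic LOCAL algorithm that finds a sinkless orientation of each marked subgraph of $G_0$ takes $\Omega(g)$ rounds, even if all nodes know $G_0$ and its identifiers in advance.

For every $g$, there is a connected $5$-regular bipartite graph of girth at least $g$ with $2^{O(g)}$ nodes. It is obtained as a component of the bipartite double cover of a graph from [10].

Each part of the proof turns a dynamic algorithm into a static algorithm of this kind. The static algorithm starts from a fixed valid state for the labelling with no marked edges. All nodes know this state, because it depends only on the network.

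*Proof of Theorem 3.* (a) Take $G_0$ with at most $\alpha$ edges and girth $\Omega(\log\alpha)$. Attach a path of permanently unmarked edges to reach $n$ nodes. Its attachment point can simulate the entire path. A single batch of at most $\alpha$ changes now marks any desired subgraph of $G_0$, so the update takes $\Omega(\log\alpha)$ rounds.

(b) Take $G=G_0$ with girth $\Omega(\log n)$, and assume $t\ge1$. Partition the edges into $5^{O(t)}$ classes, so that the endpoints of distinct edges in one class are at distance greater than $3t$. Introduce the marked edges one class at a time, with one batch per class.

During such a batch, each node has at most one changed edge within distance $t$. For $t$ rounds, it behaves exactly as in an execution from the same state with at most one change. It therefore halts within $t$ rounds. The resulting state is valid, because the algorithm is correct for batches of every size.

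We obtain a static algorithm with $t\cdot5^{O(t)}$ rounds. This must be $\Omega(\log n)$, so $t=\Omega(\log\log n)$.

(c) Use the same graph and classes. The update for one edge alters states within distance $t$ of that edge, and the new states depend only on states and labels within distance $2t$. Updates for edges of the same class therefore do not interact. Their sequential execution can be simulated in parallel in $O(t)$ rounds. Once again, $t\cdot5^{O(t)}=\Omega(\log n)$. ∎

## References

[1] A. Akbari, N. Eslami, H. Lievonen, D. Melnyk, J. Särkijärvi and J. Suomela. Locality in online, dynamic, sequential, and distributed graph algorithms. ICALP 2023.

[2] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley.

[3] A. Balliu, J. Hirvonen, D. Melnyk, D. Olivetti, J. Rybicki and J. Suomela. Local mending. arXiv:2102.08703.

[4] A. Balliu, J. H. Korhonen, F. Kuhn, et al. Sinkless orientation made simple. arXiv:2108.02655.

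[5] J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Structures & Algorithms*, 1991.

[6] S. Brandt, O. Fischer, J. Hirvonen, B. Keller, T. Lempiäinen, J. Rybicki, J. Suomela and J. Uitto. A lower bound for the distributed Lovász local lemma. STOC 2016.

[7] Y.-J. Chang, T. Kopelowitz and S. Pettie. An exponential separation between randomized and deterministic complexity in the LOCAL model. FOCS 2016.

[8] Y.-J. Chang and S. Pettie. A time hierarchy theorem for the LOCAL model. *SIAM Journal on Computing*, 2019.

[9] P. Davies. Improved distributed algorithms for the Lovász local lemma and edge coloring. SODA 2023.

[10] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.

[11] M. Fischer and M. Ghaffari. Sublogarithmic distributed algorithms for Lovász local lemma, and the complexity hierarchy. arXiv:1705.04840.

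[12] K.-T. Foerster, J. H. Korhonen, A. Paz, J. Rybicki and S. Schmid. Input-dynamic distributed algorithms for communication networks. arXiv:2005.07637.

[13] P. Gács. Reliable computation with cellular automata. *Journal of Computer and System Sciences*, 1986.

[14] M. Ghaffari, M. M. Halldórsson, Y. Maus and A. Nolin. Robust shattering arguments. arXiv:2606.27847.

[15] M. Ghaffari, D. G. Harris and F. Kuhn. On derandomizing local distributed algorithms. arXiv:1711.02194.

[16] M. Ghaffari, J. Hirvonen, F. Kuhn and Y. Maus. Improved distributed $\Delta$-coloring. PODC 2018.

[17] M. Ghaffari and S. Peng. Constant-time dynamic edge coloring via dynamic splitting and LLL. arXiv:2611.06611.

[18] M. Ghaffari and H.-H. Su. Distributed degree splitting, edge coloring, and orientations. SODA 2017.

[19] B. Haeupler, S. Mitrović, S. Ramachandran, W.-H. Sheu and R. Tarjan. Dynamic construction of the Lovász local lemma. arXiv:2604.20836.

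[20] S. Kutten and D. Peleg. Fault-local distributed mending. *Journal of Algorithms*, 1999.

[21] N. Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 1992.

[22] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.

[23] Y. Maus, S. Peltonen and J. Uitto. Distributed symmetry breaking on power graphs via sparsification. PODC 2023.

[24] Y. Maus and J. Uitto. Efficient CONGEST algorithms for the Lovász local lemma. arXiv:2108.02638.

[25] M. Molloy and B. Reed. Further algorithmic aspects of the local lemma. STOC 1998.

[26] M. H. Overmars. *The Design of Dynamic Data Structures*. Springer, 1983.

[27] V. Rozhoň and M. Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. arXiv:1907.10937.
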